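# OPTIMAL STOPPING OF A CLINICAL TRIAL WITH AN ARBITRARY PRIOR AND AN ARBITRARY RANDOM HORIZON

Claude

*Autonomous unpublished manuscript*

## Summary

Two treatments are tried on pairs of patients until one is chosen for everybody who remains. The number of patients is random. Simons found the optimal time to choose when the prior has two symmetric points and the number of pairs is geometric. Here both restrictions are removed for large expected horizons. One explicit rule, which needs no backward induction, is shown to locate the optimal stopping time for every exchangeable prior, uniformly over all horizon distributions. If the prior has a density, the two rules stop at the very same pair with probability tending to one. If the prior puts little weight on nearly equal treatments, the difference between their expected total numbers of successes tends to zero. A bound on this difference is also given which holds for every prior and every horizon distribution, with no passage to a limit.

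*AMS subject classifications*: Primary 62L15, 62C10; secondary 60G40.

*Key words and phrases*: Random horizon, Bayes rules, optimal stopping, Lorden's numbers, posterior concentration.

## 1. Introduction.

Suppose $M$ pairs of patients are to be treated, and two treatments are available, with unknown success probabilities $p_1$ and $p_2$. During a *testing phase* each pair receives both treatments. During the *utility phase* which follows, all patients receive the treatment that looks better. The pair $(p_1,p_2)$ has an exchangeable prior. The distribution of $M$ is known, but its value is not. One seeks the rule for ending the testing phase which minimizes the expected successes lost.

This model is taken from a report of Simons, listed in the references. Its main result (Theorem 2) gives the optimal rule for a two-point symmetric prior and a geometric $M$. Simons chose these assumptions for tractability, and he expected the asymptotic conclusions to hold in a wider setting, which he left undetermined.

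The fixed horizon problem goes back to Anscombe (1963). For normal responses, Lai, Levin, Robbins and Siegmund (1980) showed that several simple rules are asymptotically optimal, and Chernoff and Petkau (1981) analyzed the optimal boundary for a normal prior. For dichotomous responses, Simons (1986) described the Bayes rule closely for two-point priors and less precisely for others. In continuous time, Jobjörnsson and Christensen (2018) obtained an integral equation for general symmetric priors, and explicit solutions for some special random horizons.

The closest work in method concerns sequential testing with a constant cost per observation. Following Schwarz (1962), Lorden (1967) came within the cost of a bounded number of observations of the Bayes risk, for separated hypotheses. For finitely many parameter values, Lorden (1977) reduced this to $o(1)$ observations, with explicit rules that imitate a Bayes rule with probability tending to one. An unpublished manuscript of his reaches the same order of risk for separated hypotheses in a one-parameter exponential family; see Bartroff and Tartakovsky (2024). The number $L$ used below, and the idea of reducing to a one-sided problem near the stopping boundary, are Lorden's.

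The objective here is to reach this precision in Simons's model, with no smoothness, discreteness or separation assumed of the prior, and with nothing assumed of $M$ but a large finite mean. The main step is to show that, when the time to stop draws near, *every* posterior is nearly a two-point distribution and *every* horizon looks locally geometric. In general the two points are not mirror images.

Section 2 sets up the stopping problem. Section 3 treats the limiting two-point problem and defines the proposed rule. Section 4 contains the general bound (Theorem 1) and the main result (Theorem 2).

## 2. Mathematical formulation.

Let $\Theta=(0,1)^2$, $\Delta=\Delta(p)=p_1-p_2$ and $\Theta^\pm=\{p\in\Theta:\pm\Delta>0\}$. The prior $G$ is any exchangeable distribution on $\Theta$ with $D=\int|\Delta|\,dG>0$. The horizon $M$ is independent of $p$ and of the responses, and $m=E(M)<\infty$. Put
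$$c_n=P(M>n),\qquad g_n=E(M-n)^+=\sum_{j\ge n}c_j ,$$
so that $m-n\le g_n\le m$.

As in Simons's report, imagine an unending sequence of paired responses. Under $P_p$ they are independent, with probability function $f_p(\xi)$, $\xi=(\xi_1,\xi_2)\in\{0,1\}^2$, the product of two Bernoulli laws. The first $n$ of them form a *history*, with likelihood $f_p^n$. A rule is a stopping time $T\le\infty$ of this sequence, and its testing phase lasts for $T\wedge M$ pairs.

It is convenient to absorb the loss into the prior. Let $Q(dp)=|\Delta|\,G(dp)/D$, and let $P$ and $E$ refer to the prior $Q$. Write $Q_n$ and $E_n$ for the posterior and the conditional expectation given the history. Write $Q_n^\pm$ and $E_n^\pm$ when $p\in\Theta^\pm$ is given as well. Define
$$\pi_n=\min\{Q_n(\Theta^+),Q_n(\Theta^-)\},\qquad p_n^\pm=E_n^\pm(p),\qquad x_n=2g_n\pi_n .$$
The side of the diagonal with the larger $Q_n$-probability corresponds to the treatment with the larger posterior mean under $G$. So the expected successes lost by $T$ is
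$$R(T)=D\cdot E\Big\{\sum_{j<T}c_j+x_T\Big\},\qquad x_\infty=0. \tag{1}$$
Notice that $x_n$ is a supermartingale and $x_n\le m$.

Let $v_n$ be the infimum of $E_n\{\sum_{n\le j<T}c_j+x_T\}$ over $T\ge n$. It is attained, because $g_j\to0$ and there are finitely many histories of each length. The dynamic equation is
$$v_n=\min\{x_n,\ c_n+E_nv_{n+1}\}. \tag{2}$$
Throughout, $\sigma$ denotes any optimal rule. Every history has positive probability, so at each history it reaches, $\sigma$ takes an action attaining the minimum in (2).

## 3. Two-point priors and a proposed rule.

For distinct $p,q\in\Theta$, let $S_j=\log(f_p^j/f_q^j)$. Lorden's number is
$$L=L(p,q)=\exp\Big\{-\sum_{j\ge1}j^{-1}\big[P_p(S_j\le0)+P_q(S_j>0)\big]\Big\}. \tag{3}$$
The *affinity* of two probability functions $f,f'$ is $\sum\sqrt{ff'}$. Let $\rho=\rho(p,q)<1$ be that of $f_p$ and $f_q$. For $x\ge0$ put $X_j=xe^{-S_j}$ and
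$$V(x)=\inf_TE_p(T+X_T),\qquad H(x)=1+E_pV(X_1)-x .$$
Part (b) of the following lemma is the property of $L$ on which Lorden (1977) rests. A proof is included for completeness.

**Lemma 1.** (a) *$L$ is continuous in $(p,q)$, and $1-\rho\le L\le4(1-\rho)$.*

(b) *$H(x)$ has the sign of $1-xL$. Any rule which stops when $X_jL<1$ and continues when $X_jL>1$ attains $V(x)$.*

(c) *If $V_J(x)=\inf_TE_p\{T\wedge J+X_T1(T<J)\}$, then $V_J(x)\to V(x)$ as $J\to\infty$.*

*Proof.* The bracket in (3) equals $\sum\min(f_p^j,f_q^j)\le\rho^j$. This gives continuity and the lower bound in (a).

Let $T_+$ and $T_-$ be the first $j\ge1$ with $S_j>0$ and with $S_j\le0$. For any random walk, Sparre Andersen's identity (Feller, 1971, XII.7) states that
$$1-E(t^{T_+};T_+<\infty)=\exp\Big\{-\sum_{j\ge1} j^{-1}t^jP(S_j>0)\Big\},\qquad 0\le t\le1,$$
and likewise for $T_-$. Hence
$$L=P_q(T_+=\infty)\,P_p(T_-=\infty),\qquad E_pT_+=1/P_p(T_-=\infty).$$
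Apply both identities with $t=\rho$, under the law $P_*$ whose responses have probability function $\sqrt{f_pf_q}/\rho$. Their product is
$$1-\rho=(1-E_*\rho^{T_+})(1-E_*\rho^{T_-}).$$
By the Cauchy–Schwarz inequality, $E_*\rho^T\le\{P_p(T<\infty)P_q(T<\infty)\}^{1/2}$. Since $1-\sqrt a\ge(1-a)/2$, it follows that $1-\rho\ge L/4$.

The function $H(x)=\inf_{T\ge1}E_p\{T+x(e^{-S_T}-1)\}$ is concave and is at least $1-x$. It tends to $-\infty$, as one sees by taking $T=T_+$. So it has a single zero $x^*$, with $H>0$ before it and $H<0$ after it. Also $V(x)=x+\min\{0,H(x)\}$.

A rule $T$ which stops below $x^*$ and continues above $x^*$ is finite, because $X_j\to0$. It makes $j\wedge T+V(X_{j\wedge T})$ a martingale, so it is optimal by Fatou's lemma. When $x=x^*$, $T_+$ is such a rule. Thus $x^*=E_pT_++x^*P_q(T_+<\infty)$, that is, $x^*=1/L$.

For such a rule, $T\le\sum_j\sqrt{LX_j}$ and $X_T\le\sqrt{X_T/L}$. Since $\rho^{-j}\sqrt{X_j}$ is a martingale, $V(x)\le C\sqrt x$ for a constant $C$. Therefore
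$$V_J(x)\le V(x)\le V_J(x)+E_pV(X_J)\le V_J(x)+C\sqrt x\,\rho^J.\qquad\square$$

Now return to a general prior, and put $L_n=L(p_n^+,p_n^-)$. For $\lambda>0$ define
$$\tau_\lambda=\inf\{n\ge0:\ x_nL_n\le\lambda c_n\},\qquad \tau=\tau_1. \tag{4}$$
The proposed rule is $\tau$. In words, *stop the testing phase as soon as*
$$2\,\pi_n\cdot L(p_n^+,p_n^-)\cdot E(M-n\mid M>n)\le1 .$$

Two bounds on $L_n$ will be needed. If the means of $\xi_1-\xi_2$ under two laws differ by at least $d$, their total variation distance is at least $d/2$, and so
$$\text{affinity}\le(1-d^2/4)^{1/2}\le1-d^2/8. \tag{5}$$
Let $d_n=E_n|\Delta|$, and note that $\Delta(p_n^+)-\Delta(p_n^-)\ge d_n$. Let $1-h_n$ be the affinity of the two predictive laws $\int f_p\,Q_n^\pm(dp)$. Passing to either marginal cannot decrease an affinity, so $(1-h_n)^2\le\rho(p_n^+,p_n^-)$. Lemma 1(a) now yields
$$d_n^2/8\le L_n\le8h_n. \tag{6}$$

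## 4. General priors with arbitrarily distributed M.

Put
$$\Psi=\Delta^{-2}\log\{e+\log(1/|\Delta|)\},$$
so that $\Delta^{-2}\le\Psi\le|\Delta|^{-3}$. Integrals with respect to $G$ are taken over $\{\Delta\ne0\}$. The letter $K$ denotes absolute constants, not always the same. Let $w_n=E_n\{\sum_{n\le j<T}c_j+x_T\}$, where $T$ is the first $j\ge n$ with $x_jL_j\le c_j$. Thus $w_n\ge v_n$, $R(\tau)=Dw_0$ and $R(\sigma)=Dv_0$.

**Theorem 1.** *For every exchangeable prior and every distribution of $M$,*
$$R(\tau)-R(\sigma)\le K\int|\Delta|\min(m,\Psi)\,dG. \tag{7}$$
*In particular, if $p_1-p_2$ has a bounded prior density, the difference is $O(\log m\cdot\log\log m)$, uniformly over the distributions of $M$.*

*Proof.* Let $e_n=E_n\min(m,c_n\Psi)$. By Markov's inequality, $Q_n(|\Delta|\le2d_n)\ge1/2$. So (6) gives
$$x_n\le\min(m,8c_n/d_n^2)\le64e_n\qquad\text{whenever }x_nL_n\le c_n. \tag{8}$$
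Since $e_n$ is a supermartingale, the terminal part $E_nx_T$ of $w_n$ is at most $64e_n$.

Before $T$ one has $c_j=\min(c_j,x_jL_j)$. Lemma 2 below shows that, for $0<\eta\le1$,
$$E_n\Big\{\sum_{j\ge n}\min(c_j,x_jL_j);\,\Theta^\pm\Big\}\le\eta\, g_nQ_n(\Theta^\mp)+K\log(e/\eta)\,E_n\{\min(m,c_n\Psi);\,\Theta^\pm\}. \tag{9}$$
Use (9) with $\eta=1$ on the more probable side. On the other side, use the trivial bound $\pi_ng_n$. The result is $w_n\le x_n+Ke_n$.

Starting from time $n$, let $U$ be the first time at which either an optimal rule or the proposed rule stops. Then $w_n-v_n=E_n(w_U-v_U;U<\infty)$. If the optimal rule stops at $U$, then $v_U=x_U$, and so $w_U-v_U\le Ke_U$. If the proposed rule stops, then $w_U=x_U\le64e_U$. Hence
$$w_n-v_n\le K\,E_n\min(m,\Psi). \tag{10}$$
The case $n=0$ is (7). For the last assertion, split the integral at $|\Delta|=m^{-1/2}$. $\square$

**Lemma 2.** *Inequality (9) holds for every history.*

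*Proof.* Take the upper signs, and assume $c=c_n>0$, since otherwise the left side vanishes. For $j\ge n$ let
$$y_j=16g_nQ_j(\Theta^-)/Q_j(\Theta^+).$$
By (6), $x_jL_j\le y_jh_j$. The ratio $y_{j+1}/y_j$ is the ratio of the two predictive probabilities, so $E_j^+\sqrt{y_{j+1}}=(1-h_j)\sqrt{y_j}$. Consequently $E_k^+\sum_{j\ge k}h_j\sqrt{y_j}\le\sqrt{y_k}$ for $k\ge n$.

Divide the times $j\ge n$ into consecutive blocks of lengths $N=1,2,4,\dots$. The block of length $N$ begins at $k=n+N-1$. Let $C_N$ be the sum of its $c_j$, so that $C_N\le cN$ and $\sum_N C_N\le m$. Since
$$\min(c_j,y_jh_j)\le\sqrt{cy_jh_j}\le\tfrac12\sqrt{cy_j}\,\big(h_j\sqrt N+1/\sqrt N\big),$$
the $E_k^+$-expectation of the sum over this block is at most $\min(C_N,\sqrt{cNy_k})$. It is therefore enough to bound $Q_n(\Theta^+)E_n^+Y$, where
$$Y=\sum_N\min\big(C_N,\sqrt{cNy_{n+N-1}}\big)\le m .$$

For $i\ge1$ let $\Theta_i=\{2^{-i}<\Delta\le2^{1-i}\}$, $\omega_i=Q_n^+(\Theta_i)$ and $b_i=8\cdot4^i$. Ignore those $i$ with $\omega_i=0$. One has $y_j\le16g_nQ_j(\Theta^-)/Q_j(\Theta_i)$, and the right side equals $y_n/\omega_i$ when $j=n$. Given $p\in\Theta_i$, (5) shows that its square root shrinks in conditional mean by a factor of at most $1-1/b_i$ per step. So, with $r_i=y_n/(c\,\omega_ib_i)$,
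$$E_n(Y\mid\Theta_i)\le c\sum_N\min\big(N,\,2\sqrt{Nb_ir_i}\,e^{-N/b_i}\big)\le K_0\,c\,b_i(1+\log^+r_i),$$
where $K_0\ge1$ is absolute. For the last step, use the first entry of the minimum when $N\le b_i(1+\log^+r_i)$. For larger $N$, the second entry is at most $2\sqrt{Nb_i}\,e^{-N/(2b_i)}$.

Now use $\log^+r\le ar+\log(1/a)$ with $a=\eta/(32K_0i^2)$. Since $Y\le m$,
$$\omega_iE_n(Y\mid\Theta_i)\le\frac{\eta y_n}{32i^2}+\omega_i\min\{m,\ K_0cb_i\log(32eK_0i^2/\eta)\}.$$
On $\Theta_i$ the last minimum is at most $K\log(e/\eta)\min(m,c\Psi)$. Sum over $i$ and multiply by $Q_n(\Theta^+)$. $\square$

In the main theorem $G$ is fixed and $m\to\infty$. Each limit is uniform over all distributions of $M$ with mean $m$, and over all optimal rules $\sigma$.

**Theorem 2.** *Let $G$ be any exchangeable prior.*

(i) *For every $p\in\Theta$ in the support of $G$ with $p_1\ne p_2$, and every $0<\varepsilon<1$,*
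$$P_p\{\tau_{1+\varepsilon}\wedge M\le\sigma\wedge M\le\tau_{1-\varepsilon}\wedge M\}\to1 .$$

(ii) *If $G$ has a density, then $P_p\{\sigma\wedge M=\tau\wedge M\}\to1$ for $G$-almost every $p$.*

(iii) *$R(\tau)-R(\sigma)\to0$, provided that*
$$\int|\Delta|^{-1}\log\{e+\log(1/|\Delta|)\}\,dG<\infty. \tag{11}$$

*Interpretation.* Parts (i) and (ii) cover, for instance, independent and identically distributed beta priors. Condition (11) holds for every prior with finite support, and for every prior, however irregular, which keeps away from the diagonal. The difference in (iii) is a total over all patients, and is not normalized.

For Simons's prior on $(a,b)$ and $(b,a)$, $a>b$, let $e^{2\alpha}=a(1-b)/\{b(1-a)\}$, and let $k$ be the difference between the numbers of successes. Then $\pi_n=1/(1+e^{2\alpha|k|})$. Also $S_{T_+}=2\alpha$ and $E_pT_+=1/(a-b)$, so $L_n=(a-b)(1-e^{-2\alpha})$. The rule $\tau$ stops as soon as
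$$1+e^{2\alpha|k|}\ge4e^{-\alpha}\sinh\alpha\cdot(a-b)\cdot E(M-n\mid M>n).$$
For geometric $M$ the last factor is $m+1$, and this reads $|k|\ge\ell^*-\frac12+o(1)$, where $\ell^*=(2\alpha)^{-1}\log\{4\sinh\alpha\cdot(a-b)m\}$. This agrees with Corollary 2 of Simons's report. For other horizons the level moves with the mean residual life.

*Proof.* Fix any sequence of horizon distributions with $m\to\infty$, with an optimal rule for each. By symmetry, take $p\in\Theta^+$ in the support of $G$.

Let $I(p,q)=\sum f_p\log(f_p/f_q)$, and let $I(p)$ be its minimum over $q$ in the support of $Q_0^-$. Since $I(p,q)\to\infty$ at the edges of the square, the minimum is attained on a compact set $\Gamma(p)\subset\Theta$. Pinsker's inequality gives $I(p)\ge\Delta(p)^2>0$. For $p\in\Theta^-$ the definitions are reflected.

Three facts are needed. They are proved in Lemmas 3, 4 and 5 below.

**(F1)** Given $A>0$ and $0<\eta<1$, there is a constant $K_1=K_1(G,A,\eta)$ such that, for all large $m$ and all histories of length $n\le A\log m$,
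$$w_n\le\eta x_n+K_1c_n+\eta. \tag{12}$$

Next, suppose one history is chosen for each member of a subsequence of the horizon distributions. Call this sequence of histories *regular, with limits* $(c,x,q)$, if the lengths satisfy $n=O(\log m)$ and

- $Q_n^+$ and $Q_n^-$ converge weakly to point masses at $p$ and at $q\in\Theta$;
- $\pi_n=Q_n(\Theta^-)$ and $x_n\to x\in(0,\infty)$;
- $c_{n+j}\to c$ for every fixed $j\ge0$.

Here $q\ne p$, because $\Delta(q)\le0$. The symbols $L$, $H$, $V$ and $S_j$ will refer to this pair.

**(F2)** Appending a fixed string of $j$ responses to a regular sequence gives a regular sequence with limits $(c,xe^{-S_j},q)$. Along a regular sequence, $w_n-v_n\to0$. If $c>0$, then also
$$x_nL_n/c_n\to xL/c,\qquad c_n+E_nv_{n+1}-x_n\to cH(x/c). \tag{13}$$

Finally, for a constant $B>0$, let $\nu=\inf\{n:2m\pi_n\le B\}$.

**(F3)** Almost surely under $P_p$, $\nu$ is finite,
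$$\nu/\log m\to1/I(p)\ \text{ as }m\to\infty,\qquad d_n\to\Delta(p)\ \text{ as }n\to\infty. \tag{14}$$
Moreover, there is a $\kappa>0$, not depending on $B$, with the following property. For each horizon distribution let $\Phi\in[0,1]$ be a function of the history up to $\nu$. If $\limsup\Phi\le\beta$ along every regular sequence of such histories with $x\ge\kappa B$ and $q\in\Gamma(p)$, then $\limsup E_p\Phi\le\beta$.

*The rules rarely stop before $\nu$.* Take $A>1/I(p)$ and $\eta=1/2$ in (F1), and let $B\ge4K_1+2$. If $m$ is large and $n<\nu\le A\log m$, then $g_n\ge m/2$, so $x_n>B/2$. By (12), $v_n\le w_n<x_n$, and $\sigma$ does not stop at $n$. By (6), neither does $\tau_2$, provided $\inf_jd_j^2\ge32/B$. This infimum is almost surely positive, by (14). So the event $\mathcal E=\{\nu\le\sigma\wedge\tau_2\}$ satisfies
$$\lim_{B\to\infty}\limsup_{m\to\infty}P_p(\mathcal E^c)=0. \tag{15}$$

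*Proof of (i).* On $\mathcal E\cap\{M\le\nu\}$ the three truncated times all equal $M$. So the probability of failure is at most $P_p(\mathcal E^c)+E_p\Phi$, where
$$\Phi=1_{\mathcal E}\cdot c_\nu\cdot P_p\{\tau_{1+\varepsilon}\le\sigma\le\tau_{1-\varepsilon}\text{ fails}\mid\text{history up to }\nu\}.$$
Consider a regular sequence. If $c=0$, then $\Phi\to0$.

If $c>0$, put $X_j=(x/c)e^{-S_j}$ and fix $J$. By (F2) and Lemma 1(b), the following holds for large $m$ after every string of $j\le J$ further responses. Continuing is strictly optimal if $X_jL>1$, stopping is strictly optimal if $X_jL<1$, and $x_{\nu+j}L_{\nu+j}/c_{\nu+j}$ is within $\varepsilon/2$ of $X_jL$. Hence the required ordering holds on every string with $X_JL<1$. The $P_p$-probability of these strings tends to one with $J$. So $\Phi\to0$, and (F3) and (15) finish the proof.

*Proof of (ii).* Use the same argument, with $\{\sigma\ne\tau\}$ as the failure event. For large $m$ the two rules agree on every string for which $X_JL<1$ and $X_jL\ne1$ for all $j\le J$. Suppose that $\Gamma(p)$ is a single point $q$, and that $S_1$ is non-arithmetic. Since $x/c\ge\kappa B$, (F3) applies with
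$$\beta=\sup_{y\ge\log(\kappa BL)}P_p\{S_j=y\text{ for some }j\}.$$
By Blackwell's theorem (Feller, 1971, XI.9), the expected number of visits of $S_j$ to an interval of length $t$ tends to $t/I(p,q)$ as the interval moves to $+\infty$. As $t>0$ is arbitrary, $\beta\to0$ when $B\to\infty$. It remains to verify the two suppositions for Lebesgue-almost every $p$.

Let $\Sigma$ be the part of the support of $Q_0^-$ which lies in $\Theta$. The function
$$p\mapsto\max_{q\in\Sigma}\sum_{i=1}^2\{p_i\log q_i+(1-p_i)\log(1-q_i)\}$$
is convex, and each $q\in\Gamma(p)$ supplies the subgradient $(\operatorname{logit}q_1,\operatorname{logit}q_2)$. So $\Gamma(p)$ is a single point wherever this function is differentiable, which is almost everywhere.

A point of $\Gamma(p)$ lies on the boundary of the nonempty open convex set $\{q:I(p,q)<I(p)\}$, which misses $\Sigma$. It therefore belongs to the null set $\Sigma_0$ of points of $\Sigma$ that are not Lebesgue density points of $\Sigma$.

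If $S_1$ is arithmetic, then $f_p=f_qe^{tk}$ for some $t>0$ and some nonzero integer-valued function $k$ on $\{0,1\}^2$. Fix $k$. The strictly convex function $t\mapsto\sum f_qe^{tk}$ equals one at zero. So it equals one for at most one $t>0$, and its derivative there is positive. By the implicit function theorem, this $t$ is a smooth function of $q$ on the open set where it exists, and so are the marginal means of $f_qe^{tk}$. Thus the exceptional $p$ lie in countably many smooth images of subsets of $\Sigma_0$, and form a null set.

*Proof of (iii).* Condition (11) says that $E\Psi<\infty$. Let $U=\nu\wedge\sigma\wedge\tau_2$. Then
$$R(\tau)-R(\sigma)=D\cdot E(w_U-v_U).$$
By (10), $0\le w_U-v_U\le KE_U\Psi$, and these bounds are uniformly integrable.

On $\mathcal E$ one has $U=\nu$. Apply (F2) and (F3) to $\Phi=\min(1,w_\nu-v_\nu)$, and integrate over $p$. This shows that $w_\nu-v_\nu\to0$ in probability. Since $\mathcal E$ is determined at time $U$,
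$$\limsup E(w_U-v_U)\le K\limsup E(\Psi;\mathcal E^c).$$
By Fatou's lemma and bounded convergence, (15) holds with $P$ in place of $P_p$. So the right side tends to zero as $B\to\infty$. $\square$

**Lemma 3.** *Assertion (F1) holds.*

*Proof.* By symmetry assume $\pi_n=Q_n(\Theta^-)$. Let $\varepsilon=1/(8A)$, and for $q$ in the closed square put
$$F(q)=Q\{q'\in\Theta^-:\ f_{q'}(\xi)>e^{-\varepsilon}f_q(\xi)\text{ for all }\xi\}.$$
By Fatou's lemma, $F$ is lower semicontinuous. The set in braces contains all points of $\Theta^-$ near $q$. So $F(q)>0$ at every point of the closed support of $Q$ with $\Delta(q)\le0$. On the diagonal this uses exchangeability, and the fact that $Q$ puts no mass there.

By compactness, there is a $\delta>0$ such that $F>\delta$ at all points of the support with $\Delta\le\delta$. At such a point, for every history,
$$\int_{\Theta^-}f_{q'}^n\,Q(dq')\ge\delta e^{-\varepsilon n}f_q^n .$$
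Hence $dQ_n/dQ\le\delta^{-1}m^{1/8}\pi_n$ on $\{\Delta\le\delta\}$ when $n\le A\log m$.

Next, $\min(m,\Psi)\le m^{2/3}/|\Delta|$, so $\int\min(m,\Psi)\,dQ\le m^{2/3}/D$. For large $m$ one has $m\pi_n\le x_n$, and therefore
$$E_n\{\min(m,\Psi);\Delta\le\delta\}\le m^{-1/5}x_n,\qquad e_n\le m^{-1/5}x_n+\delta^{-3}c_n .$$
Use (9) with $\eta$ on $\Theta^+$ and with $\eta/m$ on $\Theta^-$, and add the terminal part. This gives
$$w_n\le\tfrac12\eta x_n+K\log(e/\eta)\,e_n+\eta+K\log(em/\eta)\,m^{-1/5}x_n+64e_n,$$
which implies (12) for large $m$. $\square$

**Lemma 4.** *Assertion (F2) holds.*

*Proof.* Along a regular sequence, $g_{n+j}/m\to1$ and $\pi_n\to0$. Bayes' formula then gives the assertion about appended strings. It also shows that the predictive probability of a fixed string tends to its $P_p$-probability. By continuity, $L_n\to L$.

If $c=0$, (12) gives $\limsup w_n\le\eta(x+1)$ for every $\eta$, so $w_n-v_n\to0$.

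Let $c>0$ and $X_j=(x/c)e^{-S_j}$. Discarding all losses from time $n+J$ onward leaves a minimum over finitely many rules. Thus $\liminf v_n\ge cV_J(x/c)$, and Lemma 1(c) gives $\liminf v_n\ge cV(x/c)$.

From any subsequence one can extract another along which, after each finite string, the inequality $x_{n+j}L_{n+j}\le c_{n+j}$ is eventually true or eventually false. The limiting rule $T$ stops when $X_jL<1$ and continues when $X_jL>1$. So it attains $V(x/c)$. Apply (12) at time $n+J$ on the event that the rule has not stopped earlier, and use $E_nx_{n+J}\le x_n$. One obtains
$$\limsup w_n\le cV(x/c)+\eta x+\eta+K_1P_p(T\ge J).$$
One value of $A$ serves for every fixed $J$, so $K_1$ does not depend on $J$. Let $J\to\infty$ and then $\eta\to0$. It follows that $v_n$ and $w_n$ both tend to $cV(x/c)$. Applying this after one more response gives the second limit in (13). $\square$

The last lemma is where the arbitrariness of $G$ and $M$ is overcome. The set $\Gamma(p)$ may be large, and $G$ may be very irregular near it. Convexity shows that the fluctuations of the data nevertheless single out one point of $\Gamma(p)$.

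**Lemma 5.** *Assertion (F3) holds.*

*Proof.* Let $\theta(q)=\operatorname{logit}q-\operatorname{logit}p$, coordinatewise. Let $W_n$ be the vector of success counts minus $np$. Then
$$f_q^n/f_p^n=\exp\{\theta(q)\cdot W_n-nI(p,q)\}.$$
Define
$$\Lambda^\pm(u,y)=\log\int\exp\{\theta(q)\cdot y-uI(p,q)\}\,Q_0^\pm(dq),$$
and let $Q^\pm_{u,y}$ be the corresponding tilted probability measures. Thus $Q_n^\pm=Q^\pm_{n,W_n}$.

Since $|\theta(q)|$ is at most a constant times $1+I(p,q)$, the functions $\Lambda^\pm$ are finite, convex and smooth where $|y|/u$ is small. Let $u\to\infty$ and $y/u\to0$. Uniformly in $q$, the exponent is $-u\{I(p,q)+o(1)(1+I(p,q))\}$. So the set on which $I(p,q)$ exceeds its minimum over the support by a fixed amount has exponentially small tilted measure, even when weighted by $1+I(p,q)$. Consequently $Q^+_{u,y}$ concentrates at $p$, $Q^-_{u,y}$ concentrates near $\Gamma(p)$, and
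$$\begin{aligned}&\Lambda^+/u\to0,&&\partial_u\Lambda^+\to0,&&\nabla_y\Lambda^+\to0,\\&\Lambda^-/u\to-I(p),&&\partial_u\Lambda^-\to-I(p),&&\nabla_y\Lambda^-=O(1).\end{aligned} \tag{16}$$

Put $\zeta=\Lambda^--\Lambda^+$. The posterior log odds on $\Theta^-$ is $\zeta(n,W_n)$. So the finiteness of $\nu$ and (14) follow from the strong law, and $\pi_\nu=Q_\nu(\Theta^-)$ for large $m$.

Let $\kappa$ be half the minimum of $f_q(\xi)$ over $q\in\Gamma(p)$ and all $\xi$. Eventually all predictive probabilities under $Q_n^-$ exceed $\kappa$, and then $Q_{n+1}(\Theta^-)\ge\kappa Q_n(\Theta^-)$. Hence, almost surely for large $m$,
$$\kappa B\le2m\pi_\nu\le B,\qquad \zeta(\nu,W_\nu)=-\log m+O(1). \tag{17}$$

Choose a nonrandom $u=u(m)$ with $\zeta(u,0)=-\log m$. Then $\nu/u\to1$. By the central limit theorem for random indices (Anscombe, 1952), $Z_m=W_\nu/\sqrt u$ converges in law to a nondegenerate normal vector $Z$. The mean value theorem, (16) and (17) give $|\nu-u|=O(1+|W_\nu|)$. So $t_m=(\nu-u)/\sqrt u$ is bounded in probability.

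By (16), the convex functions $z\mapsto u^{-1/2}\{\Lambda^-(u,z\sqrt u)-\Lambda^-(u,0)\}$ are eventually uniformly Lipschitz on each bounded set. From any subsequence, extract another along which they converge locally uniformly to a convex function $\varphi$, and $(t_m,Z_m)$ converges in law. By (16), locally uniformly in $(t,z)$,
$$u^{-1/2}\{\Lambda^-(u+t\sqrt u,\,z\sqrt u)-\Lambda^-(u,0)\}\to\varphi(z)-tI(p), \tag{18}$$
while the same expression for $\Lambda^+$ tends to zero.

Suppose $\varphi$ is differentiable at $z$. Let $z'\to z$, and let $t$ stay bounded. For each $a\in\mathbb R^2$, (18) gives
$$u^{-1/2}\log\int e^{\sqrt u\,a\cdot\theta}\,dQ^-_{u+t\sqrt u,\,z'\sqrt u}\to\varphi(z+a)-\varphi(z),$$
and the limit is $a\cdot\nabla\varphi(z)+o(|a|)$ as $a\to0$. Apply the exponential Chebyshev inequality, taking for $a$ small positive and negative multiples of the coordinate vectors. It shows that $\theta\to\nabla\varphi(z)$ in probability under these tilted measures. They therefore converge to a point mass, whose point must lie in $\Gamma(p)$. In particular $\nabla\varphi(z)\ne0$, because $\theta$ vanishes only at $p$.

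A convex function is differentiable almost everywhere, and $Z$ has a density. Using an almost surely convergent representation of $(t_m,Z_m)$, one concludes that
$$\int|q-p_\nu^-|^2\,Q_\nu^-(dq)\to0\quad\text{in }P_p\text{-probability}. \tag{19}$$
Moreover, (17) and (18) show that $t_m$ converges in law to $\varphi(Z)/I(p)$. The gradient of a locally Lipschitz function vanishes almost everywhere on each level set. Since $\nabla\varphi\ne0$ almost everywhere, $\varphi(Z)$ has no atoms. Thus $\max_nP_p(\nu=n)\to0$. Whatever the distribution of $M$, it follows for each fixed $j$ that
$$E_p(c_\nu-c_{\nu+j})\le\max_nP_p(\nu=n)\sum_{n\ge0}(c_n-c_{n+j})\le j\max_nP_p(\nu=n)\to0. \tag{20}$$

Now begin with a subsequence along which $E_p\Phi$ tends to its upper limit. Extract a further one along which (19), and $c_\nu-c_{\nu+j}\to0$ for all $j$, hold almost surely. For almost every response sequence, every subsequence of the histories up to $\nu$ then contains a regular one with $x\ge\kappa B$ and $q\in\Gamma(p)$, by (14), (17) and compactness. Hence $\limsup\Phi\le\beta$ almost surely, and Fatou's lemma completes the proof. $\square$

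The same estimates extend the leading terms of Theorem 6 in Simons's report. Write $C(y)=E(M\wedge y)$.

**Corollary 2.** *Under (11), uniformly over the distributions of $M$,*
$$R(\sigma)=\int|\Delta|\;C\big(\log m/I(p)\big)\,dG+o(\log m).$$
*Under $\tau$, the expected successes lost during the utility phase never exceeds $64\int|\Delta|\Psi\,dG$.*

*Proof.* The second assertion follows from (8). For the first, note that $C$ is nondecreasing and 1-Lipschitz, that $C(n)=\sum_{j<n}c_j$, and that $1/I(p)\le\Psi$ is $Q$-integrable. By (14) and (15),
$$\{C(\log m/I(p))-C(\sigma)\}^+/\log m\to0$$
in probability. Dominated convergence and (1) give the lower bound.

For the upper bound let $N=\lceil A\log m\rceil$. Stop at $\nu$ if $\nu\le N$, and otherwise follow the proposed rule from time $N$. This gives
$$R(\sigma)/D\le E\,C(\nu\wedge N)+B+E(w_N;\nu>N).$$
By (14), the first term is at most $E\,C(\log m/I(p))+o(\log m)$. By (8), and (9) with $\eta=1/m$, one has $w_N\le1+K\log(em)E_N\Psi$. So the last term, divided by $\log m$, has upper limit at most $KE\{\Psi;I(p)\le1/A\}$. This tends to zero as $A\to\infty$. $\square$

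For Simons's prior, $I(p)=2\alpha(a-b)$. His leading term $(2\alpha)^{-1}\log m$ is therefore correct precisely when $C(y)\sim y$ at $y=\log m/\{2\alpha(a-b)\}$.

## 5. Concluding comments.

Simons's view that the two-point geometric case reflects the general one is borne out, with two amendments. The mean of $M$ must be replaced by its mean residual life. The mirror image of $p$ must be replaced by $p_n^-$, which approaches the prior's nearest points across the diagonal, in the sense of information.

Some limitations should be stated. Simons's rule is exactly optimal in its own setting, whereas Theorem 2 is a limit theorem for a fixed prior, and its proof gives no rate. For a prior such as the uniform, (11) fails. The proposed rule then still coincides with the optimal rule with probability tending to one, but its excess loss is only shown to be $O(\log m\cdot\log\log m)$. The true order of that excess is not determined here.

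## References

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48** 600-607.

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365-383.

Bartroff, J. and Tartakovsky, A. G. (2024). Beyond boundaries: Gary Lorden's groundbreaking contributions to sequential analysis. arXiv:2403.18782.

Chernoff, H. and Petkau, A. J. (1981). Sequential medical trials involving paired data. *Biometrika* **68** 119-132.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Jobjörnsson, S. and Christensen, S. (2018). Anscombe's model for sequential clinical trials revisited. *Sequential Analysis* **37**. arXiv:1712.05547.

Lai, T. L., Levin, B., Robbins, H. and Siegmund, D. (1980). Sequential medical trials. *Proc. Nat. Acad. Sci. U.S.A.* **77** 3135-3138.

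Lorden, G. (1967). Integrated risk of asymptotically Bayes sequential tests. *Ann. Math. Statist.* **38** 1399-1422.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.* **5** 1-21.

Schwarz, G. (1962). Asymptotic shapes of Bayes sequential testing regions. *Ann. Math. Statist.* **33** 224-236.

Simons, G. (1986). Bayes rules for a clinical-trials model with dichotomous responses. *Ann. Statist.* **14** 954-970.

Simons, G. A random horizon model for sequential clinical trials. Report, University of North Carolina.
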